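\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Consistent estimation of the number of hidden units:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression by a multilayer perceptron (MLP) with one hidden layer,
bounded weights and Gaussian noise. A theorem of Rynkiewicz asserts that
penalized likelihood finds the true number of hidden units, however slowly the
penalty diverges. We show that this is false as printed, even for the logistic
transfer function, because units with output weights of opposite signs can
cancel to high order. We then prove the conclusion, for all the original
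penalties, under either of two corrections. The first keeps the original
smoothness and moment assumptions, takes nonnegative output weights and
completes the linear independence assumption. The second allows all signs and
raises the order of the assumptions with the size of the network. One short
argument, based on polynomial interpolation, covers both. It needs no
reparameterization, no bracketing and no Donsker class.
\end{abstract}

\section{Introduction}
The size of an MLP is often chosen by an information criterion such as the BIC
of Schwarz \cite{Schwarz}. To justify this choice one must bound the likelihood
that redundant hidden units can gain, and the usual chi-square theory does not
apply to such units. Fukumizu \cite{Fuk03} showed that the gain diverges when
the weights are unbounded. For bounded weights, Rynkiewicz
\cite[Theorem 3.1]{Ryn06} stated that every diverging penalty of order $o(n)$ is
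consistent. His sketch reparameterizes the model as in Liu and Shao \cite{Liu},
expands the likelihood to second order, counts brackets for a class of
normalized scores, and applies a theorem of Gassiat \cite{Gassiat}. He returned
to the problem in \cite{Ryn12} and \cite{Ryn16}. The latter paper is the
simplest treatment we know. It works directly with regression functions, takes
nonnegative output weights and goes on to the limit law, but it still relies on
the reparameterization and on bracketing.

The statement of \cite{Ryn06} cannot be proved as it stands: Theorem
\ref{false} below is a counterexample. Our main result, Theorem \ref{main}, has
the same conclusion and the same penalties under corrected assumptions. We
regard the difference between an MLP and the true one as a signed measure, and
let $\rho$ be the size of finitely many of its moments. The log-likelihood ratio
is then at most $O_P(\sqrt n)\rho-cn\rho^2$. This one inequality excludes both
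too many and too few units.

Several ingredients come from the theory of mixtures. Control of a difference of
mixing measures by finitely many moments appears in Wu and Yang \cite{Wu} and in
Zhang and Volgushev \cite{Zhang}. Normalizing a sequence of differences, in
order to contradict the independence of derivatives, is the method of Chen
\cite{Chen} and of Heinrich and Kahn \cite{Heinrich}. Interpolation with bounds
that survive the collision of nodes is due to Kergin \cite{Kergin}; we prove the
simple version that we need. The counterexample uses the almost orthogonal
directions of Hartigan \cite{Hartigan} and Fukumizu \cite{Fuk03}, which we
produce here with bounded weights.

\section{The model}
\subsection{The regression function as a signed measure}
For an input $x\in\R^d$, put $\tilde x=(1,x)$. A hidden unit is described by its
\emph{node} $u=(b,w)\in\R^{d+1}$, and its output is
$\phi_x(u):=\phi(u^T\tilde x)=\phi(b+w^Tx)$. An MLP with $k$ hidden units is
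\[
F_\theta(x)=\beta+\sum_{j=1}^k a_j\phi_x(u_j),\qquad
\theta=(\beta,a_1,\dots,a_k,u_1,\dots,u_k).
\]
For $1\le k\le M$, the parameter ranges over a compact set $\Theta_k$ on which
$\|w_j\|\ge\eta>0$, and $\Theta$ is the union of these sets. The observations are
\[
Y_t=F_{\theta^0}(X_t)+\varepsilon_t,\qquad t=1,\dots,n.
\]
The $X_t$ are i.i.d.\ with a density $q>0$ on $\R^d$. The $\varepsilon_t$ are
i.i.d.\ ${\cal N}(0,\sigma^2)$ and independent of the inputs, and $\sigma$ is
known. Here $\theta^0\in\Theta_{k^0}$, and $k^0$ is the least $k$ such that
$\Theta_k$ realizes the true regression function.

Let $K$ be the compact set of all nodes occurring in $\Theta$, let $S^0\subset K$
be the set of nodes of $\theta^0$, and let $B\supset K$ be a closed ball centered
at the origin. For a function $h$ on $B$, put
\[
\mu_\theta(h):=\sum_{j=1}^k a_jh(u_j)-\sum_{i=1}^{k^0}a^0_ih(u^0_i),\qquad
\|h\|_{C^m}:=\max_{|\alpha|\le m}\sup_B|\partial^\alpha h|,
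\]
where $\alpha$ is a multi-index. The error of the MLP is
\[
g_\theta(x):=F_\theta(x)-F_{\theta^0}(x)=\beta-\beta^0+\mu_\theta(\phi_x).
\]
We measure it by the continuous function
\[
\rho(\theta):=|\beta-\beta^0|+\sum_{|\alpha|\le 3M}|\mu_\theta(u^\alpha)|.
\]
The letter $C$ denotes constants that depend only on the model and on
$\theta^0$.

\subsection{The likelihood ratio}
The log-likelihood $l_n$ satisfies the exact identity
\begin{equation}\label{lr}
\sigma^2\left(l_n(\theta)-l_n(\theta^0)\right)
=\sum_{t=1}^n\varepsilon_tg_\theta(X_t)-\frac12\sum_{t=1}^ng_\theta(X_t)^2 .
\end{equation}
We write $\Lambda_n(k):=\max_{\Theta_k}l_n-l_n(\theta^0)$. Note that
$\Lambda_n(k^0)\ge0$.

\section{Identification of the number of hidden units}
Given a penalty $p_n$, the estimator $\hat k$ is any maximizer of
$\Lambda_n(k)-p_n(k)$ over $1\le k\le M$. In \cite{Ryn06}, $\phi$ and its first
three derivatives are bounded, and the assumptions are as follows.
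\begin{description}
\item[H-1:] On the parameter set, $F_\theta$ determines $\beta$ and the measure
$\sum_ja_j\delta_{u_j}$.
\item[H-2:] $E\|X\|^6<\infty$.
\item[H-3:] The functions $\phi'(v^T\tilde x)$, $x_i\phi'(v^T\tilde x)$,
$\phi''(v^T\tilde x)$ and $x_ix_j\phi''(v^T\tilde x)$, for $v\in S^0$ and
$1\le i\le j\le d$, are linearly independent.
\item[H-4:] $p_n$ is increasing, $p_n(k)-p_n(k')\to\infty$ for $k>k'$, and
$p_n(k)/n\to0$.
\end{description}
The claim of \cite{Ryn06} is that these imply
$\hat k\stackrel{P}{\rightarrow}k^0$. We keep H-4 and use the following
conditions of regularity and independence.
\begin{description}
\item[R($m$):] $\phi$ and its first $m+1$ derivatives exist and are bounded, and
$E\|X\|^{2m+2}<\infty$.
\item[I($m$):] The constant $1$ and the functions
$x\mapsto\partial^\alpha\phi_x(v)=\tilde x^\alpha\phi^{(|\alpha|)}(v^T\tilde x)$,
for $v\in K$ and $|\alpha|\le m$, are linearly independent.
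\item[I$^0$:] The same holds for the smaller family in which $|\alpha|\le2$ when
$v\in S^0$, and $\alpha=0$ when $v\in K\setminus S^0$.
\end{description}
Independence refers to finite linear combinations. Since the functions are
continuous and $q>0$, it has the same meaning pointwise and in $L^2(q)$.

\begin{theorem}\label{main}
Assume H-4 and one of the following:
\begin{itemize}
\item[(a)] R(2) and I$^0$ hold, and the weights $a_j$ are nonnegative on $\Theta$;
\item[(b)] R($M$) and I($M$) hold.
\end{itemize}
Then $\max_k\Lambda_n(k)=O_P(1)$ and $\hat k\stackrel{P}{\rightarrow}k^0$.
\end{theorem}

\begin{theorem}\label{false}
For every $M\ge5$ there are a logistic MLP model and a penalty which satisfy H-1
to H-4, and even $E\|X\|^{2M-4}<\infty$, but for which $P(\hat k=k^0)\to0$.
\end{theorem}

\paragraph*{Remark}
R(2) is exactly the smoothness and moment assumption of \cite{Ryn06}. Condition
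I$^0$ joins H-1 and H-3 into one family and adds the mixed derivatives
$x_i\phi''$; it is the form of H-3 adopted in \cite{Ryn16}. The application
given in \cite{Ryn06} is the sigmoid with positive biases. In that case I($m$)
holds for every $m$ (Lemma \ref{sigmoid}), so the only change to the original
statement is to require either $a_j\ge0$ or $E\|X\|^{2M+2}<\infty$. By Theorem
\ref{false}, the exponent $2M+2$ cannot be lowered to $2M-4$.

\paragraph*{Proof of Theorem \ref{main}}
Put $m=2$ in case (a) and $m=M$ in case (b). Lemmas \ref{linear} and
\ref{quadratic} below give, simultaneously for all $\theta\in\Theta$,
\begin{equation}\label{two}
\sum_{t=1}^n\varepsilon_tg_\theta(X_t)\le V_n\sqrt n\,\rho(\theta),\qquad
\sum_{t=1}^ng_\theta(X_t)^2\ge c_n\,n\,\rho(\theta)^2,
\end{equation}
where $V_n=O_P(1)$ and $\liminf c_n>0$ almost surely. By (\ref{lr}),
\begin{equation}\label{key}
\sigma^2\left(l_n(\theta)-l_n(\theta^0)\right)\le
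V_n\sqrt n\,\rho(\theta)-\tfrac12c_n\,n\,\rho(\theta)^2 .
\end{equation}
Completing the square, as in \cite[Lemma 2.1]{Ryn16}, bounds the right side by
$V_n^2/(2c_n)=O_P(1)$. This is the first assertion. With H-4 and
$\Lambda_n(k^0)\ge0$, it gives $P(\hat k>k^0)\to0$.

Now let $k<k^0$. By Lemma \ref{moments}, $\rho(\theta)=0$ implies $g_\theta=0$,
so $\rho$ has a positive minimum $\rho_0$ on the compact set $\Theta_k$. Then
(\ref{key}) gives $\sigma^2\Lambda_n(k)/n\le o_P(1)-c_n\rho_0^2/2$. The
penalties are $o(n)$, so $P(\hat k=k)\to0$. \fin

\subsection{Reduction to finitely many moments}
\begin{lemma}\label{moments}
For all $\theta\in\Theta$ and $h\in C^m(B)$, we have
$|\mu_\theta(h)|\le C\|h\|_{C^m}\,\rho(\theta)$.
\end{lemma}
\noindent\emph{Proof.}
If $P$ is a polynomial of degree at most $3M$ with coefficients bounded by
$C\|h\|_{C^m}$, then $\mu_\theta(P)$ obeys the required bound by the definition
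of $\rho$. We compare $h$ with such a polynomial. For $v\in S^0$, let
\[
L_v(u):=\prod_{v'\in S^0\setminus\{v\}}\frac{\|u-v'\|^2}{\|v-v'\|^2}.
\]
It equals $1$ at $v$, and vanishes with its gradient at the other points of
$S^0$.

\emph{Case (a).} Take $P=\sum_vL_vA_v$, where $A_v$ is the first-order Taylor
polynomial of $h/L_v$ at $v$. Then $h-P$ vanishes with its gradient on $S^0$.
With $R(u):=\prod_{v\in S^0}\|u-v\|^2$, Taylor's formula gives on $B$
\[
|h(u)-P(u)|\le C\|h\|_{C^2}\min_{v\in S^0}\|u-v\|^2\le C\|h\|_{C^2}R(u).
\]
The last step holds because the points of $S^0$ are fixed and distinct, so all
factors of $R$ but the smallest are bounded away from zero. The measure
$\mu_\theta$ is nonnegative outside $S^0$, and $R=0$ on $S^0$. Hence
\[
|\mu_\theta(h-P)|\le C\|h\|_{C^2}\,\mu_\theta(R)\le C\|h\|_{C^2}\,\rho(\theta).
\]

\emph{Case (b).} We claim that for $0\le k\le M$, any $u_1,\dots,u_k\in B$ and
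any $h\in C^k(B)$, some polynomial $P$ of degree at most $2M+k$, with
coefficients bounded by $C\|h\|_{C^k}$, agrees with $h$ on
$S^0\cup\{u_1,\dots,u_k\}$. This suffices, since then
$\mu_\theta(h)=\mu_\theta(P)$. For $k=0$, take $P=\sum_vh(v)L_v$. For $k\ge1$,
write
\[
h(u)=h(u_k)+\sum_{l=1}^{d+1}(u-u_k)_l\,h_l(u),\qquad
h_l(u):=\int_0^1\partial_lh\left(u_k+s(u-u_k)\right)ds .
\]
We have $\|h_l\|_{C^{k-1}}\le\|h\|_{C^k}$. To obtain $P$, replace each $h_l$ by
the polynomial that the induction hypothesis provides for
$u_1,\dots,u_{k-1}$. \fin

\subsection{The two terms of the likelihood ratio}
For the linear term we use the Sudakov--Fernique inequality
\cite[Theorem 2.2.3]{Adler}: if $Z$ and $Z'$ are continuous centered Gaussian
processes on $B$, and $E(Z(u)-Z(v))^2\le E(Z'(u)-Z'(v))^2$ for all $u,v$, then
$E\sup Z\le E\sup Z'$.

\begin{lemma}\label{linear}
The first inequality of (\ref{two}) holds with $V_n=O_P(1)$.
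\end{lemma}
\noindent\emph{Proof.}
Let $W_n:=n^{-1/2}\sum_t\varepsilon_t\phi_{X_t}$, a random function on $B$. Then
\[
\sum_t\varepsilon_tg_\theta(X_t)
=(\beta-\beta^0)\sum_t\varepsilon_t+\sqrt n\,\mu_\theta(W_n).
\]
By Lemma \ref{moments} we may take
$V_n=|n^{-1/2}\sum_t\varepsilon_t|+C\|W_n\|_{C^m}$.

Fix $|\alpha|\le m$ and condition on the inputs. The process
$Z=\partial^\alpha W_n$ is centered Gaussian. By R($m$), with
$A^2:=Cn^{-1}\sum_t\|\tilde X_t\|^{2m+2}$,
\[
EZ(0)^2\le A^2,\qquad E(Z(u)-Z(v))^2\le A^2\|u-v\|^2 .
\]
Comparison with $Z'(u)=Au^T\xi$, where $\xi$ is standard Gaussian in
$\R^{d+1}$, gives
\[
E\sup|Z|\le E|Z(0)|+E\sup\,(Z-Z(0))+E\sup\,(Z(0)-Z)\le CA .
\]
Averaging over the inputs and using $EA^2\le C$, we get $EV_n\le C$. \fin

For the quadratic term we use two elementary facts
\cite[Theorems 2.3.4 and 2.1.7]{Hormander}. A distribution of order at most $m$
with finite support is a linear combination of derivatives of order at most $m$
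at the points of its support. A distribution that is nonnegative on nonnegative
test functions is a measure.

\begin{lemma}\label{quadratic}
Let $c_n$ be the largest number in $[0,1]$ for which the second inequality of
(\ref{two}) holds on $\Theta$. Then $\liminf c_n>0$ almost surely.
\end{lemma}
\noindent\emph{Proof.}
Almost surely, the inputs visit every ball of rational center and radius with a
positive limiting frequency. Fix such a sequence of inputs, and suppose that
$\liminf c_n=0$. Along a subsequence there are $\theta_n$ with
$\rho(\theta_n)>0$ such that $G_n:=g_{\theta_n}/\rho(\theta_n)$ satisfies
\begin{equation}\label{small}
\frac1n\sum_{t=1}^nG_n(X_t)^2\to0 .
\end{equation}
Write $G_n(x)=\gamma_n+\nu_n(\phi_x)$, where
$\nu_n:=\mu_{\theta_n}/\rho(\theta_n)$. By Lemma \ref{moments}, the $\nu_n$ are
bounded in the dual of the separable space $C^m(B)$. Along a further
subsequence, $\nu_n(h)\to\nu(h)$ for all $h\in C^m(B)$, $\gamma_n\to\gamma$, and
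$\theta_n\to\theta^*$ within one $\Theta_k$. The normalization involves only
finitely many moments, so it passes to the limit:
\[
|\gamma|+\sum_{|\alpha|\le3M}|\nu(u^\alpha)|=1 .
\]

Let $S\subset K$ consist of $S^0$ and the nodes of $\theta^*$. If $h$ vanishes
near $S$, then $\nu_n(h)=0$ for large $n$. So $\nu$ is a distribution of order
at most $m$ supported in $S$, that is,
\[
\nu(h)=\sum_{v\in S}\sum_{|\alpha|\le m}\lambda_{v,\alpha}\,\partial^\alpha h(v),
\]
and $\gamma$ and the $\lambda_{v,\alpha}$ are not all zero. In case (a), $\nu$ is
nonnegative outside $S^0$, so only $\alpha=0$ occurs for $v\notin S^0$. By
I$^0$ in case (a), or I($M$) in case (b), there is therefore a point $x^*$ with
\[
\lim G_n(x^*)=\gamma+\nu(\phi_{x^*})\ne0 .
\]
Finally, $|G_n(x)-G_n(x^*)|\le C\|\phi_x-\phi_{x^*}\|_{C^m}$, which tends to $0$
as $x\to x^*$. Hence, for large $n$, $|G_n|$ is bounded away from zero on one
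fixed rational ball. This contradicts (\ref{small}). \fin

The proof of Theorem \ref{main} is now complete. The rest of this section
concerns its assumptions.

\subsection{Sigmoidal transfer functions}
The next lemma uses the known method of isolating a complex pole; see Fukumizu
\cite{Fuk96} and, for higher derivatives, \cite{Benning,Bioli}.

\begin{lemma}\label{sigmoid}
Let $\phi(t)=1/(1+e^{-t})$ or $\phi=\tanh$, and suppose that $b>0$ for all
$(b,w)\in K$. Then I($m$) holds for every $m$. In particular I$^0$, H-1 and H-3
hold.
\end{lemma}
\noindent\emph{Proof.}
Since $\tanh t=2/(1+e^{-2t})-1$, it suffices to treat the logistic function. Its
poles are simple and lie at $i\pi l$, $l$ odd. The monomials $\tilde x^\alpha$
with a given value of $|\alpha|$ are distinct. So a nontrivial relation has the
form
\[
\gamma+\sum_j\sum_rP_{j,r}(x)\,\phi^{(r)}(b_j+w_j^Tx)=0,
\]
where the nodes are distinct, there is at least one node, and each node carries
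a nonzero polynomial $P_{j,r}$. Choose $y\in\R^d$, outside finitely many proper
algebraic sets, such that the numbers $\omega_j:=w_j^Ty$ are nonzero, the pairs
$(b_j,\omega_j)$ are distinct, and no nonzero $P_{j,r}$ vanishes at $y$. Setting
$x=zy$ gives an identity between meromorphic functions of $z$.

Number the units so that $b_1$ is largest, and let $r$ be maximal with
$P_{1,r}\ne0$. For an odd prime $p$, put $z_p=(i\pi p-b_1)/\omega_1$. If $z_p$
is also a pole of a unit $j\ne1$, then $(b_j,\omega_j)=(l/p)(b_1,\omega_1)$ for
an integer $l$, and necessarily $0<l<p$. Thus $p$ is the reduced denominator of
$b_j/b_1$, which can happen for at most one prime for each $j$. For large $p$,
therefore, only unit $1$ is singular at $z_p$, and $P_{1,r}(z_py)\ne0$. The left
side then has a pole of order $r+1$, a contradiction. \fin

\subsection{A counterexample under the original assumptions}
\paragraph*{Proof of Theorem \ref{false}}
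Let $d=2$, let $\phi$ be logistic, and define $\Theta_k$ by
\[
|\beta|\le2,\qquad|a_j|\le2,\qquad1\le b_j\le3,\qquad1\le\|w_j\|\le3 .
\]
Take $F_{\theta^0}(x)=\phi(2+2x_1)$, so that $k^0=1$. Let the two coordinates of
$X$ be independent Student variables with $2M-3$ degrees of freedom. Their
moment of order $2M-4\ge6$ is finite, and that of order $2M-2$ is infinite. Thus
H-2 holds, and H-1 and H-3 hold by Lemma \ref{sigmoid}.

Put $r=M-1$. For $0<s\le2/r$, consider the finite difference
\[
\Delta_s(x):=\sum_{j=0}^r(-1)^{r-j}\binom rj\phi(2+2x_1+jsx_2).
\]
It is nonzero by Lemma \ref{sigmoid}, and $F_{\theta^0}+\tau\Delta_s$ is
realized in $\Theta_M$ for all small $\tau$. As $s\to0$,
\[
s^{-r}\Delta_s(x)\to x_2^{\,r}\,\phi^{(r)}(2+2x_1)\quad\mbox{for every }x,
\]
and the limit is not in $L^2(q)$. By Fatou's lemma,
$s^{-r}\|\Delta_s\|_{L^2(q)}\to\infty$. The unit vectors
$e_s:=\Delta_s/\|\Delta_s\|_{L^2(q)}$ therefore tend to $0$ pointwise, and hence
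weakly in $L^2(q)$. So, for any $J$, we can choose $s_1,\dots,s_J$ one after
another to make the Gram matrix $\Gamma$ of $e_{s_1},\dots,e_{s_J}$ as close to
the identity as we wish.

For large $n$, each function $F_{\theta^0}+\sigma n^{-1/2}e_{s_i}$ is realized
in $\Theta_M$. By (\ref{lr}),
\[
\Lambda_n(M)\ge\max_{i\le J}\left(
\frac1{\sigma\sqrt n}\sum_{t=1}^n\varepsilon_te_{s_i}(X_t)
-\frac1{2n}\sum_{t=1}^ne_{s_i}(X_t)^2\right).
\]
The right side converges in law to $\max_i\xi_i-\frac12$, with
$\xi\sim{\cal N}(0,\Gamma)$. Letting $\Gamma$ tend to the identity, we obtain for
every real $A$
\[
\limsup_nP(\Lambda_n(M)\le A)\le\Phi\left(A+\tfrac12\right)^J,
\]
where $\Phi$ is the standard normal distribution function. As $J$ is arbitrary,
$\Lambda_n(M)\to\infty$ in probability.

On the other hand $\Lambda_n(1)=O_P(1)$, by Theorem \ref{main}(b) applied to
$\Theta_1$ alone, which needs only four moments. Hence some deterministic
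sequence $\kappa_n\to\infty$, with $1\le\kappa_n\le\sqrt n$, grows slowly enough
that
\[
P\left(\Lambda_n(M)-\Lambda_n(1)>(M-1)\kappa_n\right)\to1 .
\]
The penalty $p_n(k)=k\kappa_n$ satisfies H-4, and $P(\hat k=1)\to0$. \fin

The example also locates the gap in \cite{Ryn06}. For
$F_{\theta^0}+\tau\Delta_s$, all moments of $\mu_\theta$ of order at most two
vanish. So do both terms of the expansion in \cite[Lemma 3.2]{Ryn06}, and the
remainder, treated there as negligible, is the whole difference.

\subsection{Larger penalties}
If the model assumptions of \cite{Ryn06} are left untouched, the conclusion
still holds for penalties that grow like a large enough multiple of $\log n$.
This follows from the standard Laplace estimate behind the BIC. Let
$D_k=k(d+2)+1$.

\begin{proposition}\label{log}
Assume only R(2). If $p_n(k)/n\to0$ for all $k$, and
$p_n(k)-p_n(k^0)-\frac12D_k\log n\to\infty$ for $k>k^0$, then
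$\hat k\stackrel{P}{\rightarrow}k^0$.
\end{proposition}
\noindent\emph{Proof.}
Let $U\subset\R^{D_k}$ be a ball containing all points within distance $1$ of
$\Theta_k$. On $U$, the Hessian of $l_n$ has norm at most $2nH_n$, where
$H_n:=Cn^{-1}\sum_t(1+|\varepsilon_t|)\|\tilde X_t\|^2=O_P(1)$. Let $\hat\theta$
maximize $l_n$ on $\Theta_k$. By Taylor's formula,
$l_n(\theta)\ge l_n(\hat\theta)-H_n$ whenever
$\|\theta-\hat\theta\|\le n^{-1/2}$ and
$(\theta-\hat\theta)^T\nabla l_n(\hat\theta)\ge0$. These points fill at least
half of a ball, so
\[
n^{-D_k/2}\,e^{\Lambda_n(k)-H_n}\le
C\int_Ue^{l_n(\theta)-l_n(\theta^0)}\,d\theta .
\]
The integrand has expectation $1$, so the integral is $O_P(1)$. Thus
$\Lambda_n(k)\le\frac12D_k\log n+O_P(1)$, which excludes $k>k^0$.

The law of large numbers is uniform over a family that depends continuously on a
parameter in a compact set and has an integrable envelope
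\cite[Example 19.8]{Vaart}. Applied to (\ref{lr}), it gives
$\Lambda_n(k)/n\to-\min_{\Theta_k}Eg_\theta(X)^2/(2\sigma^2)$. This limit is
negative for $k<k^0$, which excludes these values. \fin

\section{Conclusion}
Once the error of an MLP is measured by finitely many moments, consistency of
penalized likelihood follows from a single quadratic inequality. Three
derivatives and six moments suffice when the output weights are nonnegative.
With arbitrary signs, the number of moments must in general grow with the size
of the network if every diverging penalty is to work, so the printed theorem
needs a correction. Both cases of Theorem \ref{main} include the BIC. We have
not decided whether H-1 and H-3 can replace I$^0$ in case (a), nor whether the
BIC with its exact constant is consistent under the printed assumptions alone.

\begin{thebibliography}{99}
\bibitem{Adler} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}.
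Springer, 2007.
\bibitem{Benning} F. Benning. A distributional view of high dimensional
optimization. arXiv:2507.16315, 2025.
\bibitem{Bioli} I. Bioli, I. C. Gonnella, C. Marcati and F. Pichi. Irreducible
shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
\bibitem{Chen} J. Chen. Optimal rate of convergence for finite mixture models.
\emph{Ann. Statist.}, 23:221--233, 1995.
\bibitem{Fuk96} K. Fukumizu. A regularity condition of the information matrix of
a multilayer perceptron network. \emph{Neural Networks}, 9:871--879, 1996.
\bibitem{Fuk03} K. Fukumizu. Likelihood ratio of unidentifiable models and
multilayer neural networks. \emph{Ann. Statist.}, 31:833--851, 2003.
\bibitem{Gassiat} E. Gassiat. Likelihood ratio inequalities with applications to
various mixtures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
38:897--906, 2002.
\bibitem{Hartigan} J. A. Hartigan. A failure of likelihood asymptotics for
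normal mixtures. In \emph{Proc. Berkeley Conference in Honor of J. Neyman and
J. Kiefer}, vol.~II, pages 807--810, 1985.
\bibitem{Heinrich} P. Heinrich and J. Kahn. Strong identifiability and optimal
minimax rates for finite mixture estimation. \emph{Ann. Statist.},
46:2844--2870, 2018.
\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial
Differential Operators I}. Springer, 1983.
\bibitem{Kergin} P. Kergin. A natural interpolation of $C^K$ functions.
\emph{J. Approx. Theory}, 29:278--293, 1980.
\bibitem{Liu} X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under
loss of identifiability. \emph{Ann. Statist.}, 31:807--832, 2003.
\bibitem{Ryn06} J. Rynkiewicz. Consistent estimation of the architecture of
multilayer perceptrons. In \emph{Proc. ESANN 2006}, pages 149--154.
arXiv:0802.3327.
\bibitem{Ryn12} J. Rynkiewicz. General bound of overfitting for MLP regression
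models. arXiv:1201.0633, 2012.
\bibitem{Ryn16} J. Rynkiewicz. Asymptotics for regression models under loss of
identifiability. \emph{Sankhy\=a A}, 78, 2016. Cited from arXiv:1309.3912.
\bibitem{Schwarz} G. Schwarz. Estimating the dimension of a model.
\emph{Ann. Statist.}, 6:461--464, 1978.
\bibitem{Vaart} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.
\bibitem{Wu} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via
denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020.
\bibitem{Zhang} Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely
discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087,
2026.
\end{thebibliography}

\end{document}
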